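# How Much Confidence Survives a Prior Update? Sharp Limits for Sequential PAC-Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive PAC-Bayes (Wu et al., 2024) certifies the last of a sequence of posteriors using the divergences between consecutive ones, with the aim of losing no confidence information. Its final divergence is nevertheless divided by the size of the final batch. We ask how large any method can make this denominator, and we find the answer including the leading constant.

An update controlled in Rényi divergence of order $\alpha$ preserves exactly a fraction $1-1/\alpha$ of the accumulated sample size. We prove a discounted PAC-Bayes-kl inequality that attains this fraction over any number of updates, and a lower bound for all valid certificates, PAC-Bayesian or not. For error-free posteriors the two match up to an additive $O(\ln n)$ in the final divergence, uniformly over the number and sizes of the batches. In particular, updates controlled only in KL divergence preserve no positive fraction of the sample. As a side result, we show that such an update reduces $N$ accumulated points to about $\ln N$.

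## 1 Introduction

A PAC-Bayesian bound charges a posterior for its divergence from a prior, and divides the charge by the number of points the prior has not seen. When data arrive in batches and each posterior becomes the next prior, this number is the size of the last batch.

Recursive PAC-Bayes (Wu et al., 2024) brings the earlier batches back in. It bounds an excess loss of each posterior relative to its predecessor, on all the data the predecessor has not seen, and takes a weighted sum of the results. This is the sense in which it loses no information. The last charge, however, is still divided by the size of the last batch. One would like to go further, add up the charges of all the updates, and divide by the full sample size $n$.

Our main contribution is to determine how far this is possible. Consider two batches of sizes $m_1,m_2$, an initial prior $\pi_0$, a prior $\pi_1$ learned from the first batch, and a posterior $\rho$ with no training errors. For any fixed $\alpha\in[1,\infty]$ and $\gamma=1-1/\alpha$, our inequality gives, with probability at least $1-\delta$,

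$$
L(\rho)\le\frac{\mathrm{KL}(\rho\|\pi_1)+\gamma D_\alpha(\pi_1\|\pi_0)+\ln\frac{n+1}{\delta}}{m_2+\gamma m_1}.
$$

Our lower bound shows that the $\gamma$ in the denominator cannot be increased, however heavily $D_\alpha(\pi_1\|\pi_0)$ is penalized. It holds even for certificates that see the whole sample and know the learning algorithm. The KL divergence corresponds to $\gamma=0$. There the classical last-batch bound is essentially optimal in the worst case, *even if the KL divergences of all earlier updates sum to less than one*. The theorem of Wu et al. is unaffected, but it has no lossless strengthening in terms of these divergences.

Several ingredients have precedents. The Rényi change of measure was used in PAC-Bayes by Bégin et al. (2016), and the case $\alpha=\infty$ was used for sample-dependent priors by Awasthi et al. (2020). The factor $1-1/\alpha$ is familiar from the weak triangle inequality for Rényi divergence (see Mironov, 2017). That inequality only relaxes bounds based on a single data split, whereas our bound can be smaller than all of them by a factor proportional to the number of batches. Our discounting also resembles Bayesian power priors (Ibrahim and Chen, 2000).

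Among negative results, Foong et al. (2021) characterize the limits of the standard PAC-Bayes proof. Li and Chen (2026) show that accumulated martingale wealth cannot be reassigned to a new prior at a price depending only on the number of switches. Gastpar et al. (2024) use indistinguishable distributions to rule out uniformly tight generalization bounds, and Li and Long (2026) show that any certificate pays about $\ln M$ for selecting among $M$ exchangeable predictors. Our lower bound starts from a selection problem of this kind. Its new part is a sequence of priors that reaches the selected predictor at essentially the least possible cost. To our knowledge, the resulting optimal rate was not known.

Section 2 gives the setting and the idea. Section 3 proves the discounted inequality and Section 4 the matching lower bound. Section 5 identifies the logarithmic amount that survives a KL update, and Section 6 concludes.

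## 2 From data-informed priors to discounting

We consider classification with the zero-one loss, a class $\mathcal H$, and an i.i.d. sample $S=S_1\cup\dots\cup S_T$ from an unknown distribution $\mathcal D$. The batch sizes $m_t=|S_t|\ge1$ are fixed. Let $n_t=m_t+\dots+m_T$, so that $n_1=n$ and $n_{T+1}=0$. We write $L(h)$ and $\hat L(h,S)$ for the expected and empirical loss, and $L(\rho)$ and $\hat L(\rho,S)$ for their averages over $h\sim\rho$. All functions are assumed measurable.

An *update rule* produces distributions $\pi_0,\dots,\pi_{T-1}$ on $\mathcal H$, where $\pi_t$ is a function of $S_1,\dots,S_t$. A *certificate* is any function $B$ such that for every $\mathcal D$,

$$
\mathbb P\big(\exists\rho:\ L(\rho)>B(S,\rho)\big)\le\delta .
$$

It may be tailored to $\mathcal H$ and to the update rule, and it may use independent randomness.

For $1<\alpha<\infty$ the Rényi divergence is $D_\alpha(\mu\|\nu)=\frac1{\alpha-1}\ln\mathbb E_\nu[(d\mu/d\nu)^\alpha]$. We set $D_1=\mathrm{KL}$ and $D_\infty=\ln\operatorname{ess\,sup}d\mu/d\nu$. All are infinite unless $\mu\ll\nu$. The KL divergence between Bernoulli distributions is written $\mathrm{kl}$. We use the Donsker–Varadhan inequality

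$$
\mathbb E_\mu[f]\le \mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu[e^f].\tag{1}
$$

**Single splits.** The PAC-Bayes-kl inequality (Seeger, 2002; Maurer, 2004) can be applied with the data-informed prior $\pi_{t-1}$ (Ambroladze et al., 2007). With probability at least $1-\delta$, for all $\rho$,

$$
\mathrm{kl}\big(\hat L(\rho,S_t\cup\dots\cup S_T)\,\big\|\,L(\rho)\big)\le\frac{\mathrm{KL}(\rho\|\pi_{t-1})+\ln(2\sqrt{n_t}/\delta)}{n_t}.\tag{2}
$$

Each batch counts either fully or not at all.

**Recursive PAC-Bayes.** Building on the excess-loss approach of Mhammedi et al. (2019), Wu et al. bound $L(\pi_t)-\gamma_tL(\pi_{t-1})$ and treat $\gamma_tL(\pi_{t-1})$ recursively, with $\pi_T=\rho$. The divergence $\mathrm{KL}(\pi_t\|\pi_{t-1})$ is divided by $n_t$.

**Discounting (new).** We let each batch count fractionally. The following informal calculation suggests the right fraction.

- Classifiers with loss $1-e^{-\kappa}$ that happen to be correct on $N$ points have prior mass about $e^{-y}$, where $y=N\kappa$. The smallness of this mass is the confidence that the data provide.
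- An update may raise the mass to $e^{-x}$. This contributes $e^{(\alpha-1)y-\alpha x}$ to the Rényi moment, which is negligible when $x$ exceeds $(1-1/\alpha)y$. So only a fraction $1-1/\alpha$ of the exponent is protected.
- The same update contributes about $ye^{-x}$ to the KL divergence, which is negligible when $x$ exceeds $\ln y$. So only the logarithm of the exponent is protected.

## 3 Discounted PAC-Bayes-kl inequality

A *weight vector* is a sequence $0\le A_1\le\dots\le A_T<\infty$ with $A_T\ge1$. It defines

$$
a_t=\min\{1,A_t\},\qquad N_A=\sum_{t=1}^Ta_tm_t,\qquad \hat L_A(h)=\frac1{N_A}\sum_{t=1}^Ta_tm_t\hat L(h,S_t).
$$

For $t<T$ with $A_t>0$ it also defines an order $\alpha_t\in(1,\infty]$ by

$$
1-\frac1{\alpha_t}=\frac{A_t}{A_{t+1}}.
$$

Indices with $A_t=0$ are omitted from weighted sums and products.

**Lemma 1.** *Fix an update rule and a weight vector. Let $G_t(h)\in[0,\infty]$ be a function of $h$ and $S_t$ with $\mathbb E[G_t(h)]\le1$ for every $h$. With probability at least $1-\delta$,*

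$$
A_T\ln\mathbb E_{\pi_{T-1}}\Big[\prod_{t=1}^TG_t^{a_t/A_T}\Big]\le\sum_{t<T}A_tD_{\alpha_t}(\pi_t\|\pi_{t-1})+\ln\frac1\delta .
$$

*Proof.* By conditioning on the batches of weight zero, we may assume $A_1>0$. For $H\ge0$ and $b>0$ write $\|H\|_{b,\mu}=(\mathbb E_\mu[H^{1/b}])^b$. Let $\Delta_t=D_{\alpha_t}(\pi_t\|\pi_{t-1})$, and use the convention $0\cdot\infty=0$.

First consider a change of prior with $\Delta_t<\infty$, and put $\gamma=A_t/A_{t+1}$. Hölder's inequality with exponents $\alpha_t$ and $1/\gamma$ gives

$$
\mathbb E_{\pi_t}\big[H^{1/A_{t+1}}\big]=\mathbb E_{\pi_{t-1}}\Big[\frac{d\pi_t}{d\pi_{t-1}}\big(H^{1/A_t}\big)^\gamma\Big]\le e^{\gamma\Delta_t}\big(\mathbb E_{\pi_{t-1}}[H^{1/A_t}]\big)^\gamma .
$$

Raising both sides to the power $A_{t+1}$,

$$
\|H\|_{A_{t+1},\pi_t}\le e^{A_t\Delta_t}\|H\|_{A_t,\pi_{t-1}}.\tag{3}
$$

Next consider a fresh batch. If $H$ and $\mu$ are determined by $S_1,\dots,S_{t-1}$, we claim that

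$$
\mathbb E_{S_t}\|HG_t^{a_t}\|_{A_t,\mu}\le\|H\|_{A_t,\mu}.\tag{4}
$$

This is trivial if the right side is $0$ or $\infty$. Otherwise let $\tilde\mu$ be the probability measure proportional to $H^{1/A_t}\mu$. Since $a_t/A_t\le1$, Jensen's inequality gives

$$
\frac{\|HG_t^{a_t}\|_{A_t,\mu}}{\|H\|_{A_t,\mu}}=\big(\mathbb E_{\tilde\mu}[G_t^{a_t/A_t}]\big)^{A_t}\le\big(\mathbb E_{\tilde\mu}[G_t]\big)^{a_t}.
$$

Since $a_t\le1$, the last expression has expectation at most one, again by Jensen's inequality.

By (3) and (4),

$$
W_t=\Big\|\prod_{s\le t}G_s^{a_s}\Big\|_{A_t,\pi_{t-1}}\exp\Big(-\sum_{s<t}A_s\Delta_s\Big)
$$

is a nonnegative supermartingale with $\mathbb E[W_1]\le1$. Markov's inequality for $W_T$ completes the proof. ∎

**Theorem 2 (Discounted PAC-Bayes-kl Inequality).** *Fix an update rule, a weight vector $A$, and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\rho$,*

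$$
\mathrm{kl}\big(\hat L_A(\rho)\,\|\,L(\rho)\big)\le\frac{\sum_{t<T}A_tD_{\alpha_t}(\pi_t\|\pi_{t-1})+A_T\big(\mathrm{KL}(\rho\|\pi_{T-1})+\ln(n+1)\big)+\ln\frac1\delta}{N_A}.
$$

*Proof.* Apply Lemma 1 on $\mathcal H\times(0,1)$, with each $\pi_t$ multiplied by the uniform distribution. This leaves the divergences unchanged. Let $G_t(h,u)$ be the likelihood ratio of Bernoulli$(u)$ to Bernoulli$(L(h))$ for the errors of $h$ on $S_t$. Its expectation is at most one. With $\nu=N_A/A_T\le n$,

$$
\prod_tG_t(h,u)^{a_t/A_T}=\exp\Big(\nu\,\mathrm{kl}(\hat L_A(h)\|L(h))-\nu\,\mathrm{kl}(\hat L_A(h)\|u)\Big).
$$

For $q\in[0,1]$ and $x\in(0,1)$, the conditions $u\ge xq$ and $1-u\ge x(1-q)$ define an interval of length $1-x$ on which $e^{-\mathrm{kl}(q\|u)}\ge x$. Hence

$$
\int_0^1e^{-\nu\,\mathrm{kl}(q\|u)}\,du\ge\int_0^1x^\nu\,dx\ge\frac1{n+1}.
$$

On the event of Lemma 1 we therefore have

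$$
A_T\ln\mathbb E_{\pi_{T-1}}\big[e^{\nu\,\mathrm{kl}(\hat L_A(h)\|L(h))}\big]\le\sum_{t<T}A_tD_{\alpha_t}(\pi_t\|\pi_{t-1})+A_T\ln(n+1)+\ln\frac1\delta .
$$

The theorem follows from (1) and the joint convexity of $\mathrm{kl}$. ∎

**Discussion**

- Take $A_T=1$ and $\gamma_t=1-1/\alpha_t$. The sample size and the accumulated charge then evolve as $N\leftarrow\gamma_tN+m_{t+1}$ and $C\leftarrow\gamma_t(C+D_{\alpha_t}(\pi_t\|\pi_{t-1}))$. There is no union bound over the updates.
- If $\pi_t$ is $\pi_{t-1}$ conditioned on making no errors, as in noiseless Bayesian updating, then $D_\infty=\mathrm{KL}$ and we can take $A_t\equiv1$ at no extra cost. For Gaussians with a common covariance, $D_\alpha=\alpha\,\mathrm{KL}$, so the bound can be computed from the KL increments.
- The gain over earlier bounds can grow linearly with $T$. Let $\mathcal H=\{h,h'\}$ with both losses zero, $m_t=2^{T-t}m$, $\pi_{t-1}(h')=\exp(-2^{T-t}k)$, and $\rho(h')=1$, where $m\ge k\ge\ln(2(n+1)/\delta)$. Then $D_2(\pi_t\|\pi_{t-1})\le\ln2$, and the weights $A_t=2^{t-T}$ certify $L(\rho)\le2k/(Tm)$. For every $t$, the bound from (2) is at least $1-e^{-k/(2m)}$. The last excess-loss term of Recursive PAC-Bayes alone is at least $1-e^{-k/m}$.

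## 4 A matching lower bound for all certificates

A *budget* is a collection of functions $d_t:(1,\infty]\to[1/n,\infty]$ for $1\le t<T$. An update rule *obeys* the budget if $D_\alpha(\pi_t\|\pi_{t-1})\le d_t(\alpha)$ for all $t$, $\alpha$ and $S$. Infinite values impose no constraint, so a budget may control one order, many orders, or none. For $k\ge0$ define

$$
\kappa^*(k)=\inf_A\frac{\sum_{t<T}A_td_t(\alpha_t)+A_Tk+\ln\frac1\delta}{N_A}.\tag{5}
$$

For posteriors with $\mathrm{KL}(\rho\|\pi_{T-1})\le k$, Theorem 2 gives a $\mathrm{kl}$ radius arbitrarily close to $\kappa^*(k+\ln(n+1))$. We show that no certificate does essentially better.

Throughout this section $\delta\le1/20$ and $0\le q<p<1$. Put

$$
\kappa=\mathrm{kl}(q\|p),\qquad\sigma=\sqrt{q(1-q)}\,\ln\frac{p(1-q)}{q(1-p)},
$$

with $\sigma=0$ when $q=0$. Also put

$$
Q_t=\max\{1,\delta e^{\kappa n_{t+1}}\}\quad(0\le t\le T),\qquad g_t=\ln\frac{Q_{t-1}}{Q_t},\qquad C=211\,e^{8\sigma\sqrt n}.
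$$

Note that $Q_T=1$ and $0\le g_t\le\kappa m_t$.

### 4.1 Shortlists for a hidden classifier

We hide a classifier of loss $q$ among many of loss $p$. No test can reliably establish that it is there, yet the learner can keep it on a shrinking shortlist.

**Lemma 3.** *For any $p_0\in[0,1]$ there are a class $\{h_0,\dots,h_M\}$, distributions $\mathcal D_0,\dots,\mathcal D_M$, and random sets $\{1,\dots,M\}=V_0\supseteq\dots\supseteq V_{T-1}$ with the following properties, where $\mathbb P_i$ denotes sampling from $\mathcal D_i$.*

*(a) Under every $\mathcal D_i$ we have $L(h_0)=p_0$ and $L(h_j)=p$ for $j\notin\{0,i\}$. If $i\ge1$, then $L(h_i)=q$.*

*(b) $V_t$ is determined by $S_1,\dots,S_t$, and $|V_t|\le CQ_t$.*

*(c) For every event $F$ with $\mathbb P_0(F)\le\delta$ there is an $i\ge1$ with $\mathbb P_i(\{i\in V_{T-1}\}\cap F^c)\ge1/2$. The event may involve independent randomness.*

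*Proof.* Set $r=4\sigma\sqrt n$ and $M=\lceil20e^rQ_0\rceil\le21e^rQ_0$. Let $Y$ be a fair bit, $X=(Y\oplus Z_0,\dots,Y\oplus Z_M)$, and $h_j(X)=X_j$. Here the $Z_j$ are Bernoulli variables, independent of each other and of $Y$, with the means prescribed in (a).

Let $\bar n_t=m_1+\dots+m_t$. Let $\Lambda_t(j)$ be the likelihood ratio of Bernoulli$(q)$ to Bernoulli$(p)$ for the errors of $h_j$ on the first $t$ batches, so that $d\mathbb P_j/d\mathbb P_0=\Lambda_T(j)$. Define

$$
U_t=\{j\ge1:\ \Lambda_s(j)\ge e^{\kappa\bar n_s-r}\text{ for all }s\le t\}.
$$

Set $V_t=U_t$ if $|U_s|\le CQ_s$ for all $s\le t$, and $V_t=\emptyset$ otherwise. This gives (b), and $V_0=\{1,\dots,M\}$ because $M\le CQ_0$.

Fix $i\ge1$. Under $\mathbb P_i$, $\ln\Lambda_t(i)$ is a sum of $\bar n_t$ i.i.d. terms with mean $\kappa$ and variance $\sigma^2$. By Kolmogorov's maximal inequality,

$$
|\ln\Lambda_t(i)-\kappa\bar n_t|\le r\quad\text{for all }t\le T\tag{6}
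$$

fails with probability at most $1/16$. (If $\sigma=0$, it holds almost surely.) The sum $\sum_{j\notin\{0,i\}}\Lambda_t(j)$ is a nonnegative martingale starting below $M$, so it ever exceeds $10M$ with probability at most $1/10$. Outside these two exceptional events, for all $t$ we have $i\in U_t$ and

$$
|U_t|\le1+10Me^{r-\kappa\bar n_t}\le1+210e^{2r}Q_0e^{-\kappa\bar n_t}\le CQ_t.
$$

Hence $i\in V_{T-1}$.

It remains to bound the probability of $F$, which we do by a standard truncated second moment argument. Let $b=e^{\kappa n+r}$ and

$$
\bar\Lambda=\frac1M\sum_{j=1}^M\Lambda_T(j)\,\mathbf 1[\Lambda_T(j)\le b].
$$

Under $\mathbb P_0$ the summands are independent, with mean at most $1$ and second moment at most $b$. Thus $\mathbb E_0[\bar\Lambda^2]\le1+b/M$. Since $\delta b\le e^rQ_0\le M/20$, the Cauchy–Schwarz inequality gives

$$
\frac1M\sum_{i=1}^M\mathbb P_i\big(F\cap\{\Lambda_T(i)\le b\}\big)=\mathbb E_0[\mathbf 1_F\bar\Lambda]\le\sqrt{\delta+\delta b/M}\le\frac1{\sqrt{10}}.
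$$

Choose an $i$ whose term is at most the average. Since (6) implies $\Lambda_T(i)\le b$, the event in (c) fails with probability at most $\frac1{16}+\frac1{10}+\frac1{\sqrt{10}}<\frac12$. ∎

### 4.2 The lower bound

**Theorem 4.** *Fix batch sizes, a budget, and $k\ge0$, and suppose that $\mathrm{kl}(q\|p)\le\kappa^*(k)$. There are a finite class and an update rule such that the following hold.*

*(i) The rule obeys the budget, and $\mathrm{KL}(\pi_t\|\pi_{t-1})\le1/n$ for all $t<T$.*

*(ii) For every certificate $B$ there are a distribution $\mathcal D$ and a point mass $\rho$ with $L(\rho)=q$ such that, with probability at least $1/2$,*

$$
\mathrm{KL}(\rho\|\pi_{T-1})\le k+\ln\big(422\,n^2(1+\kappa)\big)+8\sigma\sqrt n\qquad\text{and}\qquad B(S,\rho)\ge p.
$$

*Proof.* **The update rule.** Take the class and shortlists of Lemma 3, with any $p_0$. Define $z_0=0$ and

$$
y_t=z_{t-1}+g_t,\qquad z_t=\max\Big\{0,\ \sup_{\alpha\in(1,\infty]}\Big(1-\frac1\alpha\Big)\big(y_t-d_t(\alpha)\big)\Big\},\tag{7}
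$$

where $y_t$ is defined for $t\le T$ and $z_t$ for $t<T$. By induction, $0\le z_t\le y_t\le g_1+\dots+g_t\le n\kappa$. Let

$$
\theta=\frac1{2n^2(1+\kappa)},\qquad w_t=\frac{\theta e^{-z_t}}{CQ_t}.
$$

For $j\in V_t$ set $\pi_t(h_j)=w_t$. For the other $j\ge1$ set $\pi_t(h_j)=\pi_{t-1}(h_j)$. These masses sum to at most $\sum_{s\le t}w_s|V_s|\le T\theta\le1/(2n)$. Give the remaining mass to $h_0$.

**The budget is obeyed.** Let $R=w_t/w_{t-1}=e^{y_t-z_t}\ge1$ and $v=\sum_{j\in V_t}\pi_t(h_j)\le\theta e^{-z_t}$. The ratio $\pi_t/\pi_{t-1}$ equals $R$ on $V_t$ and is at most one elsewhere. Therefore

$$
\mathrm{KL}(\pi_t\|\pi_{t-1})\le v\ln R\le\theta\ln R\le1/n.
$$

Taking $\alpha=\infty$ in (7) gives $D_\infty(\pi_t\|\pi_{t-1})\le y_t-z_t\le d_t(\infty)$.

Now let $1<\alpha<\infty$, $\lambda=\alpha-1$, and $d=d_t(\alpha)<\infty$. By (7), $\alpha z_t\ge\lambda(y_t-d)$. Equivalently $z_t\ge\lambda(\ln R-d)$, and so $vR^\lambda\le\theta e^{\lambda d}$. By concavity, $\theta(1-e^{-x})\le1-e^{-\theta x}$ for $x\ge0$. Together with $\theta\ln R\le1/n\le d$, this gives

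$$
\begin{aligned}
e^{\lambda D_\alpha(\pi_t\|\pi_{t-1})}&\le1-v+vR^\lambda=1+vR^\lambda\big(1-e^{-\lambda\ln R}\big)\\
&\le1+e^{\lambda d}\big(1-e^{-\lambda\theta\ln R}\big)\le1+e^{\lambda d}\big(1-e^{-\lambda d}\big)=e^{\lambda d}.
\end{aligned}
$$

This proves (i).

**The last step is affordable.** We show that $y_T\le k$. Unrolling (7),

$$
y_T=\sup_{\Pi}\Big\{\sum_{t\le T}\Pi_tg_t-\sum_{t<T}\Pi_td_t(\alpha_t)\Big\},\tag{8}
$$

where $\Pi$ ranges over weight vectors with $\Pi_T=1$ and the $\alpha_t$ are their orders. Choosing $0$ in the maximum in (7) corresponds to $\Pi_t=0$.

Fix $\Pi$. If $\sum_t\Pi_tg_t=0$, the expression in braces is at most $0\le k$. Otherwise let $\tau$ be the last index with $g_\tau>0$. Then $\Pi_\tau>0$, because $\Pi$ is nondecreasing. Moreover $Q_{\tau-1}>Q_\tau=1$, so

$$
g_t=\kappa m_t\ \ (t<\tau),\qquad g_\tau=\kappa n_\tau-\ln\tfrac1\delta,\qquad g_t=0\ \ (t>\tau).
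$$

The vector $A=\Pi/\Pi_\tau$ is a weight vector with the same orders, and $N_A=\sum_{t<\tau}A_tm_t+n_\tau$. Using $\kappa\le\kappa^*(k)$ and (5),

$$
\sum_tA_tg_t=\kappa N_A-\ln\tfrac1\delta\le\sum_{t<T}A_td_t(\alpha_t)+A_Tk .
$$

Multiplying by $\Pi_\tau$ shows that the expression in (8) is at most $k$.

**Conclusion.** Let $\rho_j$ be the point mass on $h_j$, and let $F=\{\exists j\ge1:B(S,\rho_j)<p\}$. Under $\mathcal D_0$ every $\rho_j$ has loss $p$, so $\mathbb P_0(F)\le\delta$. Take $i$ from Lemma 3(c), and set $\mathcal D=\mathcal D_i$ and $\rho=\rho_i$. With probability at least $1/2$ we have $B(S,\rho)\ge p$ and $i\in V_{T-1}$. In that case, since $\ln Q_{T-1}=g_T$,

$$
\mathrm{KL}(\rho\|\pi_{T-1})=\ln\frac1{w_{T-1}}=y_T+\ln\frac C\theta\le k+\ln\big(422\,n^2(1+\kappa)\big)+8\sigma\sqrt n .\qquad∎
$$

### 4.3 Consequences

Call $\rho$ *error-free* if $L(\rho)=\hat L(\rho,S)=0$. Fix batch sizes and a budget. Call a value $b$ *achievable at $k$* if every class and every rule obeying the budget admit a certificate with the following property. Under every $\mathcal D$, with probability greater than $1/2$, all error-free $\rho$ with $\mathrm{KL}(\rho\|\pi_{T-1})\le k$ satisfy $B(S,\rho)\le b$. Let $B^*(k)$ be the infimum of the achievable values.

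**Corollary 5 (The optimal certificate).** *Let $\Delta=2\ln(30n)$ and $k>\Delta$. Then*

$$
\min\{1,\kappa^*(k-\Delta)\}\le\ln\frac1{1-B^*(k)}\le\kappa^*(k+\Delta).
$$

*In particular, if $\kappa^*(k)\le1$ and $k/\ln n\to\infty$, then $B^*(k)=(1+o(1))(1-e^{-\kappa^*(k)})$, uniformly over $T$, the batch sizes, the budget, and $\delta\le1/20$.*

*Proof.* The upper bound follows from Theorem 2, since $\mathrm{kl}(0\|p)=\ln\frac1{1-p}$. For the lower bound apply Theorem 4 with $k-\Delta$ in place of $k$, $q=0$, and $\kappa=\min\{1,\kappa^*(k-\Delta)\}$, and note that $\ln(844n^2)\le\Delta$. Finally, (5) shows that $\kappa^*$ is nondecreasing and that $\kappa^*(k+\Delta)/\kappa^*(k-\Delta)\le(k+\Delta)/(k-\Delta)$. ∎

**Corollary 6 (The surviving fraction).** *Let $T=2$. Fix $\delta\le1/20$, $\alpha\in[1,\infty]$, constants $c>0$ and $\beta\ge0$, and a nondecreasing $\psi:[0,\infty)\to[0,\infty)$. Suppose that for all batch sizes, classes and update rules, some certificate satisfies*

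$$
B(S,\rho)\le c\,\frac{\mathrm{KL}(\rho\|\pi_1)+\psi\big(D_\alpha(\pi_1\|\pi_0)\big)\ln n}{m_2+\beta m_1}
$$

*whenever $\hat L(\rho,S)=0$ and the divergences are finite. Then $\beta\le c\,(1-1/\alpha)$.*

*Proof.* Put $\gamma=1-1/\alpha$, $m_2=\lceil n^{3/4}\rceil$, and $k=\sqrt n$. If $\alpha>1$, set $d_1(\alpha)=1$. Leave all other orders unconstrained. A weight vector with a finite value in (5) has $A_1\in\{0,\gamma A_2\}$, so $N_A\le A_2(m_2+\gamma m_1)$. Hence $\kappa^*(k)\ge\kappa:=k/(m_2+\gamma m_1)$, and $\kappa\to0$.

Theorem 4 with $q=0$ provides a sample on which $\hat L(\rho,S)=0$, $D_\alpha(\pi_1\|\pi_0)\le1$, $\mathrm{KL}(\rho\|\pi_1)\le(1+o(1))k$, and $B(S,\rho)\ge(1-o(1))\kappa$. Therefore $m_2+\beta m_1\le(1+o(1))\,c\,(m_2+\gamma m_1)$. Divide by $n$ and let $n\to\infty$. ∎

**Discussion**

- Theorem 2 attains $c=1$ and $\beta=1-1/\alpha$, so Corollary 6 is sharp. For the KL divergence the corollary forces $\beta=0$ for every $c$.
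- If no order $\alpha>1$ is constrained, then $\kappa^*(k)=(k+\ln\frac1\delta)/m_T$. Up to a logarithmic term, this is the radius in (2) for the last batch. The lower bound holds although the earlier KL divergences sum to less than one.
- Excess losses of small variance do not circumvent the lower bound. With $p_0=q=0$, every prior in the construction has loss at most $1/(2n)$. Every excess loss used by Recursive PAC-Bayes then has second moment at most $1/n$.
- The learner need not be making a poor choice either. With $p_0=p$, the posterior is concentrated on the unique best classifier.
- For $q>0$, the radii in Theorems 2 and 4 match to leading order when $k\gg\ln n+\sigma\sqrt n$. If $p\le1/2$, then $\sigma^2\le2\kappa$, because the second derivative of $\mathrm{kl}(q\|p)$ in the logit of $p$ is $p(1-p)$. For the geometric split of Wu et al., where $m_T=n/2$, this gives $\sigma\sqrt n\le2\sqrt{k+\ln(1/\delta)}$. In that case $k\gg\ln n$ suffices for fixed $\delta$.

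## 5 What survives a KL update

A KL update preserves no positive fraction of the sample, but it does preserve something. Given $k_1,\dots,k_{T-1}\in[0,\infty]$, define

$$
N_1=m_1,\qquad N_{t+1}=m_{t+1}+\ln\Big(1+\frac{N_t}{1+k_t}\Big).\tag{9}
$$

Lossless accumulation would instead give $N_{t+1}=m_{t+1}+N_t$.

**Theorem 7 (Logarithmic law).**

*(a) Fix an update rule and $\delta\in(0,1)$, and let $k_t=\mathrm{KL}(\pi_t\|\pi_{t-1})$ be the observed divergences. With probability at least $1-\delta$, every $\rho$ with $\hat L(\rho,S)=0$ satisfies*

$$
L(\rho)\le\frac{\mathrm{KL}(\rho\|\pi_{T-1})+\ln(3/\delta)}{N_T}.
$$

*(b) Fix finite $k_1,\dots,k_T\ge1$ and $\delta\le1/20$. There are a finite class and an update rule with $\mathrm{KL}(\pi_t\|\pi_{t-1})\le k_t$ for which the following holds. For every certificate there are $\mathcal D$ and $\rho$ with $L(\rho)=0$ such that, with probability at least $1/2$,*

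$$
\mathrm{KL}(\rho\|\pi_{T-1})\le k_T\qquad\text{and}\qquad B(S,\rho)\ge\Big(1-\frac1e\Big)\min\Big\{1,\frac{k_T-\ln2}{N_T+9}\Big\}.
$$

*Proof.* (a) Let $\chi_t(h)$ indicate that $h$ makes no error on the first $t$ batches, and let $W_t=\mathbb E_{\pi_{t-1}}[\chi_t(h)e^{N_tL(h)}]$. Since $(1-L)^m\le e^{-mL}$, we have $\mathbb E[W_1]\le1$. The first $t$ batches determine $\pi_t$ and $N_{t+1}$. Using also $(1+x)^L\le1+xL$ for $L\in[0,1]$,

$$
\mathbb E[W_{t+1}\mid S_1,\dots,S_t]\le\mathbb E_{\pi_t}\Big[\chi_t\Big(1+\frac{N_t}{1+k_t}\Big)^{L(h)}\Big]\le1+\frac{\mathbb E_{\pi_t}[\chi_tN_tL(h)]}{1+k_t}.
$$

By (1), the last numerator is at most $k_t+\ln(1+W_t)\le k_t+1+W_t/4$. (If $k_t=\infty$, the fraction is zero.) Thus $\mathbb E[W_{t+1}]\le2+\mathbb E[W_t]/4$, and by induction $\mathbb E[W_T]\le3$.

With probability at least $1-\delta$ we then have $W_T\le3/\delta$. If $\hat L(\rho,S)=0$, then (1) with $f=N_TL+\ln\chi_T$ gives $N_TL(\rho)\le\mathrm{KL}(\rho\|\pi_{T-1})+\ln W_T$.

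(b) Apply Lemma 3 with $p_0=q=0$ and $p=1-1/e$. Then $\kappa=1$, $C=211$, and $g_t\le m_t$. Define

$$
x_0=\ln2,\qquad y_t=x_{t-1}+m_t,\qquad x_t=\ln(2+4y_t/k_t).
$$

Let $\pi_t$ give mass $e^{-x_t}/(CQ_t)$ to each $h_j$ with $j\in V_t$. It gives all the remaining mass, which is at least $1/2$, to $h_0$. The ratio $\pi_t/\pi_{t-1}$ is at most $2$ on $h_0$ and at most $e^{y_t}$ on $V_t$. Hence

$$
\mathrm{KL}(\pi_t\|\pi_{t-1})\le\ln2+e^{-x_t}y_t\le\ln2+k_t/4\le k_t.
$$

We claim that $y_t\le N_t+3$. This holds for $t=1$. If it holds for $t$, then

$$
2+\frac{4y_t}{k_t}\le14+\frac{8N_t}{1+k_t}\le e^3\Big(1+\frac{N_t}{1+k_t}\Big),
$$

which proves it for $t+1$. Consequently, $-\ln\pi_{T-1}(h_j)\le y_T+\ln211\le N_T+9$ for $j\in V_{T-1}$.

Let $u=\min\{1,(k_T-\ln2)/(N_T+9)\}$, and let $\rho_j$ put mass $u$ on $h_j$ and $1-u$ on $h_0$. For $j\in V_{T-1}$ we have $\mathrm{KL}(\rho_j\|\pi_{T-1})\le\ln2+u(N_T+9)\le k_T$. The loss of $\rho_j$ is $up$ under $\mathcal D_0$ and zero under $\mathcal D_j$. Apply Lemma 3(c) to $F=\{\exists j\ge1:B(S,\rho_j)<up\}$. ∎

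When $N_T\ge k_T\gg\ln(1/\delta)$, the two parts agree asymptotically within a factor $e/(e-1)$.

Part (a) also shows that the $O(\ln n)$ term in Theorem 4 is necessary. Take $T=2$, $m_2=1$, a fixed $\delta$, and no Rényi constraints, so that $\kappa^*(0)>1$. If the term could be replaced by $o(\ln n)$, Theorem 4 would force a certificate of at least $1-1/e$, whereas part (a) would give $o(1)$.

## 6 Discussion

The amount of confidence that survives a prior update depends on the divergence in which the update is controlled. Out of $N$ accumulated points, all survive under $D_\infty$, a fraction $1-1/\alpha$ under $D_\alpha$, and about $\ln N$ under KL. To improve on the last-batch denominator in the worst case, a successor of Recursive PAC-Bayes must therefore control the tails of the density ratios $d\pi_t/d\pi_{t-1}$ more strongly than KL does. Theorem 2 makes optimal use of such control when it is given by moments.

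Several questions remain open.

- Our lower bounds are worst-case over update rules, and particular families may allow more. We do not know whether Gaussian priors can attain (5) with the budgets $d_t(\alpha)=\alpha k_t$.
- For $q>0$, the term $\sigma\sqrt n$ leaves a gap when the discounted sample size is much smaller than $n$.
- Theorem 2 fixes the weights in advance, or selects them from a finite set at the price of a union bound. We have not studied empirically how the bound behaves when the priors are trained with Rényi penalties.
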